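# How Many Shared Features Does Source Selection Need? Sharp Thresholds for the Regularized Multi-output Gaussian Convolution Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized multi-output Gaussian convolution process (MGCP) selects informative sources by penalizing the kernels that link them to a target. When the outputs have different input features, one shared feature has been assumed to be enough. In this paper, we determine how many are needed. Suppose that the target has $d$ features, each source shares $c$ of them, the output-specific parameters are known, and the link scales are estimated over a finite grid. Consistent selection is possible if and only if $c\ge1$. The $L_1$-penalized likelihood can be tuned to be consistent and sparse at every true parameter if and only if $c>d/4$. The null likelihood ratio of a single source has its usual limit when $c>d/2$, and asymptotically ignores the source's data when $c<d/2$. These thresholds hold on growing lattices, and on bounded domains when the links are smoother than the target's own kernel. On bounded domains we obtain the Fisher information with its exact constant and show that it is exponentially larger for rougher links. Consequently, when all parameters are estimated, the $L_1$ method fails for every tuning parameter even if all $d\ge2$ features are shared.

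**Index Terms.** Gaussian process, transfer learning, convolution process, source selection, fixed-domain asymptotics.

## 1 Introduction

Multi-output Gaussian processes are widely used to predict a *target* output with the help of related *source* outputs. In the regularized MGCP of Wang et al. [1], each source is linked to the target by a smoothing kernel, and an $L_1$ penalty on the link amplitudes removes uninformative sources. A source may have different input features from the target, provided that at least one feature is shared.

Two issues remain open in this framework. The first is whether one shared feature suffices, since the consistency and sparsity theorems of [1] are stated for a common input domain. The second is the convergence rate. Those theorems assume one unspecified rate for all parameters, whereas the applications use analytic kernels on bounded domains, where standard likelihood theory does not apply.

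Both issues depend on a special property of this model. A link amplitude enters the source–target covariance linearly and the target's own covariance quadratically. Only the first effect shows which source is responsible, and it is visible only along the shared features. The second is visible along all features of the target.

The main contributions of this work are as follows.

1. We compute the information in both effects. On a bounded domain, $n$ noisy observations act like a window with side of order $(\log n/\log\log n)^{1/2}$.
2. We prove three thresholds for the number of shared features: one for selection by any method, a quarter of the target's features for the $L_1$ method, and a half for the usual likelihood asymptotics. The first two extend to sources that share unequal numbers of features.
3. We show that the fully estimated $L_1$ method cannot be both consistent and sparse on a bounded common domain of dimension $d\ge2$, whenever the true links are smoother than the target's own kernel.

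Section 2 reviews related works and the model. Section 3 presents the results, Section 4 applies them to the examples of [1], and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related works

The covariance structure studied here is due to Kontar et al. [2]. Regularized versions appear in [1], [3], and learned input alignments in [4]. The guarantees of [1] follow Fan and Li [5]. Chen et al. [6] relate design geometry to the information on cross-output dependence, mainly for separable models on a common domain.

The closest fixed-domain work is by Qaqish, Banerjee and Li [7]. For one output with one Gaussian kernel, they show that the information on the variance has order $(\log n/\log\log n)^d$, and they establish optimal rates for maximum likelihood. Like them, we exploit the recoverable Taylor coefficients of the process. We also use their tail bound in Theorem 5.

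Failure of the lasso through correlated predictors is well known [8]. Our proofs borrow the comparison with a restricted estimator from [9]. Nonstandard likelihood limits caused by quadratic dependence on a parameter are studied in [10].

### 2.2 Multi-output Gaussian convolution process

Let $Z_1,\dots,Z_q,Z_t$ be independent white noises on $\mathbb R^p$, and let $g_b(x)=(\pi b)^{-p/4}e^{-|x|^2/(2b)}$. With isotropic kernels and output-specific amplitudes scaled to one, the model of [1] is
$$f_i=g_{a_i}*Z_i\quad(i\le q),\qquad f_t=g_{a_t}*Z_t+\sum_{i=1}^q\alpha_i\,g_{b_i}*Z_i .$$
We write $a=a_t$ and call $\alpha_ig_{b_i}$ the *link* of source $i$. Put $k_b(x,x')=e^{-|x-x'|^2/(4b)}$ and $\rho_{ib}=2\sqrt{a_ib}/(a_i+b)$. The sources are independent with covariances $k_{a_i}$, and
$$\operatorname{cov}(f_i,f_t)=\alpha_i\rho_{ib_i}^{p/2}k_{(a_i+b_i)/2},\qquad \operatorname{cov}(f_t,f_t)=k_a+\sum_i\alpha_i^2k_{b_i}.$$

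The data $y_i$ are the values of $f_i$ on a set $X_i$ of $n_i$ points, plus independent $\mathcal N(0,\sigma_i^2)$ errors with $\sigma_i>0$. With $L$ the log-likelihood, the $L_1$ estimator $\hat\theta$ is a global maximizer of
$$L_\gamma(\theta)=L(\theta)-\gamma\sum_{i=1}^q|\alpha_i|. \tag{1}$$

Stars denote true values, and $S=\{i:\alpha_i^*\ne0\}$. An estimator is *consistent* if it converges in probability in every parameter except the unidentified $b_j$, $j\notin S$. It is *sparse* if $P(\hat\alpha_j=0\text{ for all }j\notin S)\to1$.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive constants $\kappa,C$ may change between lines, and $x\ll y$ means $x/y\to0$.

## 3 Model development

### 3.1 MGCP with inconsistent input domains

Output $i$ varies a nonempty set of features $A_i\subseteq\{1,\dots,p\}$ and holds the others at the reference value zero. Thus $X_i\subset\mathbb R^{A_i}$, as in an experiment that controls only some process parameters. We use the exact likelihood of these observations, without the pseudo data of [1]. Put
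$$d=|A_t|,\qquad c_i=|A_i\cap A_t|,$$
and number the sources so that $c_1\le\dots\le c_q$. We consider two designs, each with an effective size $R\to\infty$.

**(I) Increasing domain.** $X_i=\{-R,\dots,R\}^{A_i}$.

**(F) Fixed domain.** Each $X_i$ lies in a fixed bounded set, and every point of some fixed cube in $\mathbb R^{A_i}$ is within $n_i^{-1/|A_i|+o(1)}$ of $X_i$. With $n=n_t\to\infty$, we assume $\log n_i/\log n\to\tau_i\in(0,\infty)$ and set
$$m=\frac{\log n}{\log\log n},\qquad R=\sqrt m .$$
This covers regular grids and, almost surely, uniform random designs. The cubes of different outputs need not overlap.

In Sections 3.2 and 3.3, the $a_i$ and $\sigma_i$ are known. Each pair $(\alpha_i,b_i)$ ranges over $[-\bar\alpha,\bar\alpha]\times\mathcal L$, where $\mathcal L$ is a finite set of scales and $|\alpha_i^*|<\bar\alpha$. Under (F) we require $\mathcal L\subset(a,\infty)$. Section 3.4 treats the estimator without these restrictions.

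### 3.2 Information in a link

Let $\Omega_i=k_{a_i}(X_i,X_i)+\sigma_i^2I$ and $w_i=\Omega_i^{-1/2}y_i$. Define
$$B_{ib}=\rho_{ib}^{p/2}\,\Omega_i^{-1/2}k_{(a_i+b)/2}(X_i,X_t)\,\Omega_t^{-1/2},\qquad H_b=\Omega_t^{-1/2}k_b(X_t,X_t)\,\Omega_t^{-1/2}.$$
Then $\operatorname{cov}(w_i,w_t)=\alpha_iB_{ib_i}$ and $\operatorname{cov}(w_t)=I+\sum_i\alpha_i^2H_{b_i}$. At $\alpha=0$, the coefficients of $B_{ib}$ and $H_b$ have Fisher information $\|B_{ib}\|_F^2$ and $\frac12\|H_b\|_F^2$.

**Theorem 1.** *Under (I) or (F), uniformly in $z\in\mathbb R^{\mathcal L}$,*
$$\Big\|\sum_bz_bB_{ib}\Big\|_F^2\asymp R^{c_i}|z|^2,\qquad \Big\|\sum_bz_bH_b\Big\|_F^2\asymp R^d|z|^2. \tag{2}$$
*Under (F), with $s=a_i$, $c=c_i$ and $b>a$,*
$$\|B_{ib}\|_F^2\sim\frac{\rho_{ib}^{\,p-|A_i\cup A_t|}}{\Gamma(1+c/2)}\left(\frac{sb}{a(s+b-a)}\right)^{\frac{d-c}2}\left(\frac{b\min(\tau_is,a)\,m}{2a(b-a)}\right)^{\frac c2}, \tag{3}$$
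$$\|H_b\|_F^2\sim\frac1{\Gamma(1+d/2)}\left(\frac{b^2m}{4a(b-a)}\right)^{\frac d2}. \tag{4}$$
*If instead $b<a$ and $c_i\ge1$, then under (F) we have $\|B_{ib}\|_F\ge e^{\kappa m}$ for large $n$.*

The proof is given in Appendix A. The right side of (4) equals the volume of a ball of radius $\sqrt{2am}$, multiplied by $(2\pi)^{-d}$ times the integral of the squared ratio of the spectral densities of $k_b$ and $k_a$. This is Whittle's increasing-domain formula, although the domain is fixed. Formula (3) also shows that source data beyond $n^{a/s}$ points add no information to first order.

### 3.3 Statistical properties

We first ask when any method can select the sources.

**Theorem 2.** *Let $q\ge2$. If $c_2=0$, no procedure recovers $S$ with probability tending to one at every true parameter. If $c_2\ge1$, the maximizer of $L(\theta)-\gamma\,\#\{i:\alpha_i\ne0\}$ does so whenever $1\ll\gamma\ll R$.*

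The proof is given in Appendix C. The assumption of [1] is therefore essentially the right one for an unrestricted method. One source may even share no feature, because it can be identified by elimination. The $L_1$ penalty needs more.

**Theorem 3.** *Let $q\ge3$, $|\mathcal L|\ge2$ and $c_1\ge1$. Consider the condition*
$$c_2>\max\{d/4,\ c_q/2\}. \tag{5}$$

*(a) If (5) holds and $R^{\max\{d/4,\,c_q/2\}}\ll\gamma\ll R^{c_2}$, the $L_1$ estimator is consistent and sparse at every true parameter.*

*(b) Suppose that (5) fails. Let $S=\{1,2\}$, $0<\alpha_1^*<\alpha_2^*$ and $b_1^*=b_2^*$. Then no choice of $\gamma\ge0$, even a data-dependent one, makes the $L_1$ estimator both consistent and sparse. If $c_2\le c_q/2$, this also holds for local maximizers.*

The proof is given in Appendix D. When all $c_i=c$, condition (5) is $c>d/4$.

The threshold comes from two competing requirements. To reject an irrelevant source, $\gamma$ must exceed its cross-covariance score, which can have order $R^{c_q/2}$. It must also exceed $R^{d/4}$, because a link of amplitude $R^{-d/4}$ can fit noise in the target's covariance. On the other hand, replacing $(\alpha_1,\alpha_2)$ by $(\sqrt{\alpha_1^2+\alpha_2^2},0)$ lowers the penalty and leaves the target's covariance unchanged. This merger costs only order $R^{c_2}$ in likelihood, so $\gamma$ must be smaller than that.

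The third threshold concerns the unpenalized likelihood.

**Theorem 4.** *Let $q=1$, $\mathcal L=\{b\}$, $c=c_1\ge1$, $\alpha_1^*=0$ and $\gamma=0$. Put $J_1=\|B_{1b}\|_F^2$, $J_2=\frac12\|H_b\|_F^2$ and*
$$\xi=\frac{w_1^TB_{1b}w_t}{\sqrt{J_1}},\qquad \eta=\frac{w_t^TH_bw_t-\operatorname{tr}H_b}{2\sqrt{J_2}},\qquad r=R^{\max\{c/2,\,d/4\}}.$$
*Then $(\xi,\eta)\Rightarrow\mathcal N(0,I_2)$ and $\hat\alpha_1=O_P(1/r)$. No estimator has error $o_P(1/r)$ both at $\alpha_1=0$ and at $\alpha_1=1/r$. Up to $o_P(1)$,*
$$2\{L(\hat\alpha_1)-L(0)\}=\begin{cases}\xi^2,&c>d/2,\\ \max_{x\in\mathbb R}\{2x\xi-x^2+2\vartheta x^2\eta-\vartheta^2x^4\},&c=d/2,\\ \max(\eta,0)^2,&c<d/2,\end{cases}$$
*where $\vartheta=\sqrt{J_2}/J_1\asymp1$ in the middle case.*

The proof is given in Appendix E. Since $\eta$ depends only on $y_t$, a source that shares fewer than half of the target's features is asymptotically tested without using its data.

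### 3.4 Estimation of all parameters

In [1], the objective (1) is maximized over all kernel and noise parameters. We now let these range over a compact box, including the output-specific amplitudes. The true parameter is interior to the box. All ranges except those of the $\alpha_i$ are positive, and all scales $a_i,b_i$ range over the same interval.

**Theorem 5.** *Assume (F), with all outputs having the same $d=p\ge2$ features. Suppose that $0<|S|<q$ and $b_i^*>a^*$ for $i\in S$. Let $\gamma\ge0$ be arbitrary and possibly data-dependent. If the $L_1$ estimator is consistent, then*
$$P(\hat\alpha_j=0\text{ for all }j\notin S)\to0 .$$

The proof is given in Appendix F. An irrelevant source is free to choose a scale below $a^*$. Its score is then exponentially large in $m$, while consistency forces $\gamma$ to be polynomial in $m$.

This does not contradict Theorems 2 and 3 of [1]. Those theorems concern a local maximizer and assume that maximum likelihood is consistent for the whole parameter vector. That assumption fails when a source is irrelevant, since its link scale is then unidentified.

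## 4 Case studies

The table classifies the feature patterns in [1]. It does not predict the finite-sample results reported there, which use fixed response functions and pseudo data.

| Example in [1] | $d$ | $(c_1,\dots,c_q)$ | Condition (5) | $c_1$ versus $d/2$ |
|---|---|---|---|---|
| Simulation I | 1 | (1,1,1,1) | holds | above |
| Simulation II | 2 | (1,2,2) | holds | equal |
| Simulation III, setting 2, three sources | 5 | (2,5,5) | holds | below |
| Simulation III, setting 2, six sources | 5 | (2,2,5,5,5,5) | fails | below |
| Ceramic manufacturing | 2 | (1,1,2) | fails | equal |

All three regimes of Theorem 4 occur. In the ceramic pattern, (5) fails because one source shares both features of the target, which raises the penalty needed to reject it.

## 5 Conclusion

One shared feature is enough to select sources in the MGCP, but the $L_1$ method and the usual likelihood asymptotics each require a fixed fraction of the target's features. On a bounded domain, unrestricted link scales cause a further failure of the $L_1$ method.

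Several topics remain open. Theorems 2–4 assume known output-specific parameters and a finite grid of link scales, and we have not proved that (5) remains sufficient without these assumptions. Theorem 5 leaves out $d=1$. Finally, our results concern estimation and exact selection, and their effect on prediction error remains to be determined.

## Appendix A: Proof of Theorem 1

**Design (I).** The eigenvalues of $\Omega_i$ lie in $[\sigma_i^2,C]$, so whitening changes norms by bounded factors. Let $h(x-x')$ be the combination of kernels with coefficients $z$. A point of $\mathbb Z^{A_i\cup A_t}$ is the difference of at most $(2R+1)^{c_i}$ pairs in $X_i\times X_t$. For a fixed point the number is $(2R)^{c_i}(1+o(1))$.

Hence the squared norm divided by $(2R)^{c_i}$ tends to $\sum_xh(x)^2$. This quadratic form is positive for $z\ne0$, because the widest Gaussian present dominates at infinity. This proves (2), with $A_i=A_t$ giving the claim for $H_b$.

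**Design (F).** For an output of scale $s$, put $\bar x=x/\sqrt{2s}$ and $\psi_k(x)=e^{-|\bar x|^2/2}\bar x^k/\sqrt{k!}$, where $k$ is a multi-index over its features. Then $k_s(x,x')=\sum_k\psi_k(x)\psi_k(x')$. Let $\Psi_i=(\psi_k(x))_{x\in X_i,k}$ and $W_i=\Omega_i^{-1/2}\Psi_i$, so that $\|W_i\|\le1$.

**Lemma 1.** *Suppose that $|G_{jk}|\le C^{1+|j|+|k|}$ and $0<\epsilon<1$. Let $G^\pm$ be the restrictions of $G$ to $|j|\le(1\pm\epsilon)\tau_im$ and $|k|\le(1\pm\epsilon)m$. For any output $i$, including $t$,*
$$\|G^-\|_F-o(1)\le\|W_iGW_t^T\|_F\le\|G^+\|_F+o(1).$$

**Proof.** We use $C^m=n^{o(1)}$ and $\lfloor x\tau_im\rfloor!=n_i^{x+o(1)}$. Column $k$ of $W_i$ has norm at most $\min\{1,\sqrt{n_i}\,C^{1+|k|}/\sqrt{|k|!}\}$. With any fixed exponential weight in $|k|$, these norms sum to at most $n^{o(1)}$. The part of the sum with $|k|>(1+\epsilon)\tau_im$ is at most $n_i^{-\epsilon/2+o(1)}$. Thus $\|W_i(G-G^+)W_t^T\|_F\to0$, which gives the upper bound.

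Next let $Q_i=W_i^TW_i=I-(I+\Psi_i^T\Psi_i/\sigma_i^2)^{-1}$. Then
$$(I-Q_i)_{kk}=\sup\{h_k^2:\ |h|^2+|\Psi_ih|^2/\sigma_i^2\le1\}.$$
For such $h$, the function $\sum_jh_j\bar x^j/\sqrt{j!}$ has root mean square $O(n_i^{-1/2})$ on $X_i$. On bounded sets it is within $n_i^{-1+o(1)}$ of its Taylor polynomial $\Phi$ of degree $\lceil2\tau_im\rceil$.

By Markov's polynomial inequality, $|\Phi|$ is at least half its maximum over the design cube on a subcube of side $\kappa m^{-2}$. That subcube contains $n_i^{1-o(1)}$ design points, so the maximum is at most $n_i^{-1/2+o(1)}$. The coefficients of $\Phi$ are at most $C^m$ times this maximum, by Bernstein's growth bound and Cauchy's formula in each variable. Therefore
$$(I-Q_i)_{kk}\le k!\,n_i^{-1+o(1)}\le n_i^{-\epsilon+o(1)}\qquad\text{for }|k|\le(1-\epsilon)\tau_im .$$

Let $\Pi_i$ project onto these indices. Then $\|(I-Q_i)\Pi_i\|^2\le\operatorname{tr}\Pi_i(I-Q_i)\Pi_i\le n^{-\kappa}$. Since $\|G^+\|_F\le n^{o(1)}$,
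$$\|W_iG^+W_t^T\|_F\ge\|\Pi_iQ_iG^+Q_t\Pi_t\|_F=\|G^-\|_F+o(1).\qquad\square$$

Now expand $e^{-|x-x'|^2/(2\beta)}=\sum G^\beta_{jk}\psi_j(x)\psi_k(x')$, using scale $s$ for $x\in\mathbb R^{A_i}$ and scale $a$ for $x'\in\mathbb R^{A_t}$. Then $B_{ib}=\rho_{ib}^{p/2}W_iG^{s+b}W_t^T$. Taking $i=t$ gives $H_b=W_tG^{2b}W_t^T$. With $\zeta=(\bar x,\bar x')$,
$$\sum G^\beta_{jk}\frac{\bar x^j\bar x'^k}{\sqrt{j!k!}}=\exp\left(\tfrac12\zeta^TM_\beta\zeta\right).$$
The symmetric matrix $M_\beta$ has one block per feature:

- A feature only in $A_i$ contributes $\mu_\beta=1-2s/\beta$.
- A feature only in $A_t$ contributes $\nu_\beta=1-2a/\beta$.
- A shared feature contributes a $2\times2$ block with eigenvalue $1$ on $(\sqrt a,\sqrt s)$ and eigenvalue $\lambda_\beta=1-2(s+a)/\beta$ on $(\sqrt s,-\sqrt a)$.

Let $T$ be diagonal, with entries $t_1>0$ on $\bar x$ and $t_2>0$ on $\bar x'$. The inner product formula for Gaussians in Fock space [11, Appendix A] gives
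$$\sum G^\beta_{jk}G^{\beta'}_{jk}t_1^{|j|}t_2^{|k|}=\det(I-TM_\beta TM_{\beta'})^{-1/2}, \tag{6}$$
whenever $T^{1/2}M_\beta T^{1/2}$ and $T^{1/2}M_{\beta'}T^{1/2}$ have norm below one. Taking $T$ small verifies the hypothesis of Lemma 1.

*Smoother links.* Scales $b>a$ correspond to $\beta>s+a$, and then $|\lambda_\beta|,|\mu_\beta|,|\nu_\beta|<1$. Put $t_l=e^{-x_l/m}$ with $x_l>0$. In each shared block, the simple eigenvalue $1$ of $M_\beta M_{\beta'}$ is perturbed in $TM_\beta TM_{\beta'}$ to
$$1-\frac{2(ax_1+sx_2)}{m(a+s)}+O(m^{-2}).$$
Hence (6) is asymptotic to $V_{\beta\beta'}\left[\frac{m(a+s)}{2(ax_1+sx_2)}\right]^{c/2}$, where
$$V_{\beta\beta'}=(1-\lambda_\beta\lambda_{\beta'})^{-\frac c2}(1-\mu_\beta\mu_{\beta'})^{-\frac{|A_i|-c}2}(1-\nu_\beta\nu_{\beta'})^{-\frac{d-c}2}.$$
The matrix $V$ is positive definite. Indeed, each factor is a power series with nonnegative coefficients, and at least one has all coefficients positive. That factor is definite by the Vandermonde determinant, and the Schur product theorem applies.

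For $G=\sum_\beta z_\beta G^\beta$, consider the measure with mass $m^{-c/2}G_{jk}^2$ at $(|j|,|k|)/m$. We have just found the limit of its Laplace transform. By the continuity theorem, it converges vaguely on $[0,\infty)^2$ to a measure on the ray $\{(ay,sy):y\ge0\}$. The limit gives the segment $y\le y_0$ the mass
$$\frac{z^TVz}{\Gamma(1+c/2)}\left(\frac{(a+s)y_0}2\right)^{c/2}.$$
The rectangles in Lemma 1 correspond to $y_0=(1\pm\epsilon)\min(\tau_i/a,1/s)$. Letting $\epsilon\to0$ proves (2). Formulas (3) and (4) follow on substituting
$$1-\lambda_\beta^2=\frac{4(s+a)(\beta-s-a)}{\beta^2},\quad 1-\mu_\beta^2=\frac{4s(\beta-s)}{\beta^2},\quad 1-\nu_\beta^2=\frac{4a(\beta-a)}{\beta^2}.$$

The bound $\|H_b\|_F^2\le Cm^{d/2}$ is also uniform over compact sets of $(a,b,\sigma_t)$ with $b>a$. This is because the upper bound of Lemma 1 is uniform, and $\|G^+\|_F^2$ is at most a constant times (6) at $T=e^{-1/m}I$.

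*Rougher links.* If $b<a$, then $|\lambda_\beta|>1$. Keep only the indices supported on one shared feature. For these, (6) gives
$$\sum G_{jk}^2y^{j+k}=(1-y^2)^{-1/2}(1-\lambda_\beta^2y^2)^{-1/2}$$
for small $y$. Thus $\sum_{j+k=2l}G_{jk}^2\ge\binom{2l}{l}4^{-l}\lambda_\beta^{2l}$. Take $2l\sim\min(\tau_i,1)m/2$ and apply Lemma 1. $\square$

## Appendix B: Likelihood estimates

Put $u_{ib}=\alpha_i1\{b_i=b\}$, $v_b=\sum_iu_{ib}^2$ and $\phi=(u,v)$. The covariance of $w$ is affine in $\phi$:
$$\Sigma(\phi)=I+\sum_k\phi_kE_k .$$
For $k=(i,b)$, the matrix $E_k$ has $B_{ib}$ and $B_{ib}^T$ in blocks $(i,t)$ and $(t,i)$, and we set $e_k=c_i$. For $k=b$, it has $H_b$ in block $(t,t)$, and we set $e_k=d$.

Write $|\delta|_R^2=\sum_kR^{e_k}\delta_k^2$, and let $\mathcal K$ be the convex hull of the attainable $\phi$. When $q\ge2$, any two parameter values satisfy
$$|\alpha_i^2-\alpha_i'^2|\le CR^{-c_2/2}|\phi-\phi'|_R\quad\text{for all }i. \tag{7}$$
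This is immediate for $i\ge2$. For $i=1$, use $\alpha_1^2=\sum_bv_b-\sum_{i\ge2}\alpha_i^2$.

We have $\|H_b\|\le C$. Under (I) this follows from row sums. Under (F) it holds because the spectral density of $k_b$ is at most $(b/a)^{p/2}$ times that of $k_a$. Also $B_{ib}^TB_{ib}\preceq H_b$, since the difference is a conditional covariance.

Thus $\|E_k\|\le C$, and at attainable $\phi$ the Schur complement of the source blocks lies between $I$ and $CI$. Block factorization and convexity give
$$\kappa I\preceq\Sigma(\phi)\preceq CI\quad\text{on }\mathcal K. \tag{8}$$
In particular, the Kullback–Leibler divergence between $\phi$ and $\phi'$ is at most $C|\phi-\phi'|_R^2$.

Let $\ell(\phi)$ be the log-likelihood of $w$, which equals $L$ up to a constant. Its gradient is exactly
$$\nabla\ell(\phi)=N(\phi)-\mathcal I(\phi)(\phi-\phi^*), \tag{9}$$
where
$$N_k=\tfrac12\operatorname{tr}\{\Sigma^{-1}E_k\Sigma^{-1}(ww^T-\Sigma^*)\},\qquad \mathcal I_{kl}=\tfrac12\operatorname{tr}(\Sigma^{-1}E_k\Sigma^{-1}E_l).$$

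**Lemma 2.** *Let $A(z)$ be a deterministic holomorphic matrix function with $\|A(z)\|_F\le1$ on a fixed complex neighborhood of a compact set. Then $\operatorname{tr}\{A(z)(ww^T-\Sigma^*)\}$ and its first derivatives are $O_P(1)$ uniformly on that set.*

**Proof.** The second moment at each $z$ is at most $2\|\Sigma^*\|^2$. Integrate over a bounded neighborhood, then use the mean value inequality and Cauchy's estimates. $\square$

**Lemma 3.** *Uniformly on $\mathcal K$, with $\Delta=\phi-\phi^*$:*

*(i) $\delta^T\mathcal I\delta\asymp|\delta|_R^2$, and $N_k$ and $\nabla N_k$ are $O_P(R^{e_k/2})$.*

*(ii) $|\mathcal I_{kl}|\le CR^{\min(e_k,e_l)}$. If $u_i=u_i^*=0$, then $\partial_{ib}\ell=N_{ib}$.*

*(iii) $\ell(\phi)-\ell(\phi^*)\le O_P(1)|\Delta|_R-\kappa|\Delta|_R^2$.*

*If $c_1\ge1$, then also:*

*(iv) $\partial_k\partial_l\ell=-\mathcal I_{kl}(\phi^*)+R^{(e_k+e_l)/2}\{O(|\Delta|)+o_P(1)\}$.*

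*(v) $\delta^TN(\phi^*)\Rightarrow\mathcal N(0,1)$ for any deterministic sequence with $\delta^T\mathcal I(\phi^*)\delta=1$.*

**Proof.** By (8) and $\|E_k\|\le C$, the inverse $\Sigma^{-1}$ stays bounded on a fixed complex neighborhood of $\mathcal K$. So (i) follows from (2) and Lemma 2.

For (ii), Cauchy–Schwarz covers $e_k=e_l$. Otherwise let $e_k<e_l$. Then $k=(i,b)$ and $l$ does not belong to source $i$. Changing the sign of block $i$ sends $E_k$ to $-E_k$ and fixes $E_l$. It sends $\Sigma$ to a matrix $\Sigma'$ with $\|\Sigma-\Sigma'\|_F\le C|u_i|R^{c_i/2}$. Hence
$$4|\mathcal I_{kl}|=\left|\operatorname{tr}E_k(\Sigma^{-1}E_l\Sigma^{-1}-\Sigma'^{-1}E_l\Sigma'^{-1})\right|\le C|u_i|R^{c_i}.$$
This bound holds for every $l$ outside source $i$, so with (9) it also gives the second claim.

Integrating (9) along the segment from $\phi^*$ to $\phi$ gives (iii). Differentiating (9) gives
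$$\partial_k\partial_l\ell=\partial_lN_k-\mathcal I_{kl}+\operatorname{tr}\{\Sigma^{-1}E_l\Sigma^{-1}E_k\Sigma^{-1}(\Sigma-\Sigma^*)\},$$
and (iv) follows from (i) and $\|\Sigma-\Sigma^*\|\le C|\Delta|$. The variable in (v) is a centered Gaussian quadratic form with variance one and operator norm $O(R^{-1/2})$, so Lyapunov's theorem applies. $\square$

## Appendix C: Proof of Theorem 2

Let $c_2=0$. Assign one fixed nonzero link either to source 1 or to source 2, and set all other links to zero. The two models have the same $v$, so their Kullback–Leibler divergence is bounded. No test distinguishes them with vanishing errors.

Let $c_2\ge1$. By Lemma 3(iii), $\sup\ell-\ell(\phi^*)=O_P(1)$. Since $\gamma\to\infty$, strict supersets of $S$ are rejected with probability tending to one. A model omitting an element of $S$ has $|\Delta|_R\ge\kappa R^{1/2}$ by (7). With probability tending to one, every such model loses at least $\kappa R$ in likelihood, while it saves at most $q\gamma$ in penalty. $\square$

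## Appendix D: Proof of Theorem 3

We work throughout on events whose probability tends to one.

### D.1 Part (a)

Let $\tilde\theta$ maximize (1) subject to $\alpha_j=0$ for $j\notin S$. We show that $\hat\phi=\tilde\phi$.

*Step 1: consistency.* For $i\in S$ we have $\big||\alpha_i|-|\alpha_i^*|\big|\le|\alpha_i^2-\alpha_i^{*2}|/|\alpha_i^*|$. Comparing $\hat\theta$ with $\theta^*$, Lemma 3(iii) and (7) give
$$|\hat\phi-\phi^*|_R=O_P(1+\gamma R^{-c_2/2})=o_P(R^{c_2/2}).$$
So $\hat v$ and the $\hat u_i$ with $i\ge2$ are consistent, and hence so is each $\hat u_{1b}^2$.

It remains to determine the sign of $\hat\alpha_1$ when, say, $\alpha_1^*>0$. Let $k=(1,b_1^*)$ and suppose $\hat\phi_k<0$. Move this coordinate from $\hat\phi_k$ to $-\hat\phi_k$ within $\mathcal K$. Along the segment, (9) and Lemma 3(ii) give
$$\partial_k\ell=\mathcal I_{kk}\,(\alpha_1^*-\phi_k)+o_P(R^{c_1}),\qquad \mathcal I_{kk}\asymp R^{c_1}.$$
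The integral is positive and the two endpoints have the same penalty, which contradicts optimality. Thus $\hat\phi$ is consistent. The same proof applies to $\tilde\phi$.

*Step 2: the gradient at $\tilde\phi$.* Call $b$ *occupied* if $v_b^*>0$, and let $i(b)$ be the smallest $i\in S$ with $b_i^*=b$. Near the truth, the restricted model has the following free coordinates $\mathcal F$: the occupied $v_b$, and the amplitudes of the sources in $S$ other than the $i(b)$. The remaining amplitudes are determined by
$$\alpha_{i(b)}^2=v_b-\sum_{i\in S,\ i>i(b),\ b_i^*=b}\alpha_i^2 .$$

Let $P$ be the Jacobian of $\phi$ with respect to $\phi_{\mathcal F}$ at $\tilde\phi$. Write $\Delta=\tilde\phi-\phi^*=P'\Delta_{\mathcal F}$, where $P'$ is the Jacobian averaged along the segment in these coordinates. Both matrices are bounded, and $P-P'=o_P(1)$. Their $(k,l)$ entries vanish unless $e_k\le e_l$, by the choice of $i(b)$. Stationarity and (9) give
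$$M\Delta_{\mathcal F}=P^TN+O(\gamma),\qquad M=P^T\mathcal IP'.$$
By Lemma 3, $|M_{kl}|\le CR^{\min(e_k,e_l)}$ and $(P^TN)_k=O_P(R^{e_k/2})$.

Let $\Lambda=\operatorname{diag}(R^{e_k})_{k\in\mathcal F}$. The matrix $\Lambda^{-1/2}M\Lambda^{-1/2}$ differs by $o_P(1)$ from $\Lambda^{-1/2}P^T\mathcal IP\Lambda^{-1/2}\succeq\kappa I$, so its determinant is bounded below. The bounded matrices $M\Lambda^{-1}$ and $\Lambda^{-1}M$ have the same determinant, and hence bounded inverses. It follows that $|(M^{-1})_{kl}|\le CR^{-\max(e_k,e_l)}$, and therefore
$$\Delta_k=O_P(\gamma R^{-e_k}+R^{-e_k/2}).$$
This holds first for $k\in\mathcal F$, and then for all $k$ by the zero pattern of $P'$. Substituting into (9),
$$\partial_k\ell(\tilde\phi)=O_P(\gamma+R^{e_k/2}). \tag{10}$$

Put $G_i=\partial_{i\hat b_i}\ell(\tilde\phi)$ and $D_b=\partial_b\ell(\tilde\phi)$. For $i\in S$ we have $\hat b_i=\tilde b_i=b_i^*$, and stationarity reads
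$$G_i+2\tilde\alpha_iD_{b_i^*}=\gamma\operatorname{sign}\alpha_i^*. \tag{11}$$
By (10), $G_i=O_P(\gamma)$, so $D_b=O_P(\gamma)$ for occupied $b$. For $j\notin S$, Lemma 3(ii) gives $G_j=O_P(R^{c_j/2})=o_P(\gamma)$.

*Step 3: comparison.* Put $\delta=\hat\phi-\tilde\phi$ and $h_i=\hat\alpha_i-\tilde\alpha_i$. The change in $v_b$ is $\sum_{i:\hat b_i=b}(2\tilde\alpha_ih_i+h_i^2)$. Lemma 3(iv) and (11) give
$$0\le L_\gamma(\hat\theta)-L_\gamma(\tilde\theta)\le\sum_iD_{\hat b_i}h_i^2-\frac\gamma2\sum_{j\notin S}|h_j|-\kappa|\delta|_R^2. \tag{12}$$
We bound the terms of the first sum.

- For $i\in S$, (7) gives $h_i^2\le CR^{-c_2}|\delta|_R^2$, so the term is $o_P(|\delta|_R^2)$.
- For $j\notin S$ with $\hat b_j$ occupied, the term is $O_P(\gamma)h_j^2=o_P(\gamma|h_j|)$.
- For $j\notin S$ with $\hat b_j$ unoccupied, (10) adds a term $O_P(R^{d/2})h_j^2$. Here $R^dh_j^4\le|\delta|_R^2$, so
$$R^{d/2}h_j^2=(R^{d/4}/\gamma)^{2/3}(\gamma|h_j|)^{2/3}(R^dh_j^4)^{1/3}=o(\gamma|h_j|+|\delta|_R^2).$$

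The negative terms in (12) absorb all of these, which forces $\delta=0$. $\square$

### D.2 Part (b)

Suppose that $\hat\theta$ is consistent and sparse. Write $b=b_1^*$, and now evaluate $G_i$ and $D_b$ at $\hat\phi$. For $i=1,2$, stationarity gives $G_i+2\hat\alpha_iD_b=\gamma$, while (9) and Lemma 3 give $G_i=o_P(R^{c_i})$. Since $\alpha_1^*\ne\alpha_2^*$, solving the two equations yields
$$\gamma=o_P(R^{c_2}),\qquad D_b=o_P(R^{c_2}). \tag{13}$$
By Lemma 3(i), we also have $N_k(\hat\phi)=N_k(\phi^*)+o_P(R^{e_k/2})$.

*Case $c_2\le c_q/2$.* Optimality at $\hat\alpha_q=0$ and Lemma 3(ii) require $|N_{q\hat b_q}(\hat\phi)|\le\gamma$. Hence $\min_{b'}|N_{qb'}(\phi^*)|=o_P(R^{c_q/2})$, contradicting Lemma 3(v). Only local optimality was used.

*Case $c_q/2<c_2\le d/4$.* Choose $b'\in\mathcal L\setminus\{b\}$, and give source $q$ the scale $b'$ and amplitude $R^{-d/4}$. The resulting change in $\phi$ has $|\delta|_R^2\le2$. The added penalty and the cross-covariance score term are both $o_P(1)$. Global optimality and Lemma 3(iv) therefore imply
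$$R^{-d/2}D_{b'}\le C+o_P(1) \tag{14}$$
with a deterministic $C$.

In (9) for $D_b$ and $D_{b'}$, the $u$ coordinates contribute $o_P(R^{c_2})$, and the only other nonzero error is $\hat v_b-v_b^*$. Eliminating it and using (13),
$$D_{b'}=N_{b'}(\phi^*)-\frac{\mathcal I_{b'b}(\phi^*)}{\mathcal I_{bb}(\phi^*)}N_b(\phi^*)+o_P(R^{d/2}).$$
By Lemma 3(i) and (v), this is asymptotically centered normal with variance of order $R^d$. It exceeds $(C+1)R^{d/2}$ with probability bounded away from zero, contradicting (14). $\square$

## Appendix E: Proof of Theorem 4

Write $\alpha=\alpha_1$. Here $\phi=(\alpha,\alpha^2)$, $\mathcal I(0)=\operatorname{diag}(J_1,J_2)$ and $N(0)=(\sqrt{J_1}\xi,\sqrt{J_2}\eta)$. Lemma 3(v) gives the normal limit. Lemma 3(iii) gives $|\hat\phi|_R=O_P(1)$, and hence $\hat\alpha=O_P(1/r)$. The divergence between $\alpha=0$ and $\alpha=1/r$ is bounded, which gives the lower bound.

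By Lemma 3(iv), uniformly for bounded $r\alpha$,
$$L(\alpha)-L(0)=\sqrt{J_1}\,\alpha\xi-\tfrac12J_1\alpha^2+\sqrt{J_2}\,\alpha^2\eta-\tfrac12J_2\alpha^4+o_P(1).$$
The maximizers of this polynomial are also $O_P(1/r)$. On that scale, the $J_2$ terms vanish if $c>d/2$, and the $J_1$ terms vanish if $c<d/2$. Maximizing gives the three formulas. $\square$

## Appendix F: Proof of Theorem 5

Rescale the outputs so that their true output-specific amplitudes are one. Let $\mathcal A$ be the event that $\hat\alpha_j=0$ for all $j\notin S$. Let $U$ be a small fixed box around $\theta^*$ in this submodel, on which $b_i-a\ge\kappa$ for $i\in S$. Statements about $\hat\theta$ and $\gamma$ below are made on $\mathcal A$, outside an event of vanishing probability. In particular, $\hat\theta\in U$.

*Step 1: the size of $\gamma$.* Compare $\hat\theta$ with the truth after all its links are set to zero. By (9) and Lemma 3(i),
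$$L(\hat\theta)-\gamma\sum_i|\hat\alpha_i|\ge L(\theta^*)-O_P(m^{d/2}). \tag{15}$$
On $U$ we have $|\nabla L|\le n^C(1+|y|^2)$. Hence there is a deterministic net of $n^C$ points, of mesh at most $1/n$, that approximates $L$ to within one with probability tending to one. For any $\theta$, any event $\mathcal E$ and any real $x$,
$$P_{\theta^*}\{\mathcal E,\ L(\theta)-L(\theta^*)\ge x\}\le e^{-x}P_\theta(\mathcal E). \tag{16}$$
A union bound gives $\sup_UL-L(\theta^*)=O_P(\log n)$. Since $S\ne\emptyset$ and $d\ge2$, consistency and (15) imply $\gamma=O_P(m^d)$.

*Step 2: the output-specific scales.* We use the following consequence of [7, Theorem 3.1(iv) and Remark 3.2]. Consider one Gaussian kernel with noise, observed on a bounded design whose fill distance in a fixed cube decays polynomially. Uniformly over a compact positive parameter box, the joint maximum likelihood estimate $\check a$ of the scale satisfies
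$$P(|\check a-a|\ge\epsilon)\le C\exp(-\kappa m^{d+2}\epsilon^2)\qquad(0<\epsilon\le1/m).$$
Apply this estimator to each output separately, with $\epsilon=m^{-5/4}$. For the sources, the bound is $C\exp(-\kappa m^{d-1/2})$.

The same bound holds for the target, uniformly on $U$. To see this, whiten its covariance by the covariance without links. The result is $I+H$, where $0\preceq H\preceq CI$ and $\|H\|_F^2\le Cm^{d/2}$ by Appendix A. For small fixed $\varepsilon_0>0$, the moment of order $1+\varepsilon_0$ of the density ratio is
$$\det(I+H)^{-\varepsilon_0/2}\det(I-\varepsilon_0H)^{-1/2}\le e^{Cm^{d/2}}.$$
Hölder's inequality transfers the bound, with a smaller $\kappa$.

Let $\mathcal E=\{|\check a_i-a_i^*|<\epsilon\text{ for all outputs }i\}$. Then $P_{\theta^*}(\mathcal E)\to1$, whereas $P_\theta(\mathcal E)\le Ce^{-\kappa m^{d-1/2}}$ if some $|a_i-a_i^*|\ge2\epsilon$. Apply (16) at such net points with $x=-\kappa m^{d-1/2}/2$. Since $m^{d-1/2}\gg\log n+m^{d/2}$, a union bound and (15) give
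$$|\hat a_i-a_i^*|\le3\epsilon=o(1/\log n). \tag{17}$$

*Step 3: continuity of the covariance.* Let $\Sigma(\theta)$ be the covariance whitened by the true $\Omega_i$. Consider the complex polydisc around $\theta^*$ in the submodel, with radius $\delta/\log n$ for each $a_i$ and radius $\delta$ for the other parameters.

The Fourier transform of $g_b$ is proportional to $\hat g_b(\omega)=b^{d/4}e^{-b|\omega|^2/2}$. Fix a large $K$ and then a small $\delta$. For $|\omega|^2\le K\log n$, the transform of each kernel entering output $i$ is at most $C\hat g_{a_i^*}$ in modulus. Over the polydisc it changes by at most $C\delta\,\hat g_{a_i^*}$. For the links, this uses $b_i^*>a^*$.

By Cauchy–Schwarz, these frequencies change $\Sigma$ by at most $C\delta$ in operator norm, as do the noise variances. The remaining frequencies contribute $O(n^{-\kappa K})$ to each covariance entry, which is negligible for large $K$. Thus $\|\Sigma(\theta)-\Sigma^*\|\le C\delta+o(1)$. By (8), $\Sigma(\theta)^{-1}$ is holomorphic and bounded on the polydisc.

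*Step 4: the score of an irrelevant source.* Fix $j\notin S$ and an interior scale $b'<a^*$. Let $E=E_{jb'}$ and $B=B_{jb'}$ be computed at the true output-specific parameters. On $\mathcal A$, the objective does not depend on $b_j$, so we may take $b_j=b'+a_j^*-\hat a_j$. Then $\partial\Sigma/\partial\alpha_j$ at $\hat\theta$ is $E$ times a scalar $1+o_P(1)$.

Block $j$ is uncoupled in both $\Sigma(\theta)$ and $\Sigma^*$. Hence $\operatorname{tr}(\Sigma(\theta)^{-1}E)=0$, and
$$F(\theta)=\tfrac12w^T\Sigma(\theta)^{-1}E\,\Sigma(\theta)^{-1}w$$
has mean zero. Optimality at $\hat\alpha_j=0$ requires $|F(\hat\theta)|\le2\gamma$. Lemma 2 on the rescaled polydisc, together with consistency and (17), gives
$$F(\hat\theta)=F(\theta^*)+o_P(\|B\|_F).$$
By Theorem 1 and Step 1, $\gamma=o_P(\|B\|_F)$. Thus $F(\theta^*)=o_P(\|B\|_F)$ on $\mathcal A$.

However, $F(\theta^*)=w_j^TB\zeta$, where $\zeta=(\Sigma^{*-1}w)_t$ is independent of $w_j\sim\mathcal N(0,I)$ and has covariance at least $\kappa I$. For $x>0$,
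$$\mathbb E\,e^{-x|B\zeta|^2}\le(1+2\kappa x\|B\|_F^2)^{-1/2}.$$
Taking $x=(\varepsilon\|B\|_F)^{-2}$ gives $P(|B\zeta|\le\varepsilon\|B\|_F)\le C\varepsilon$. Conditioning on $\zeta$ then gives $P(|F(\theta^*)|\le\varepsilon^2\|B\|_F)\le C\varepsilon$. Therefore $\limsup P(\mathcal A)\le C\varepsilon$ for every $\varepsilon>0$. $\square$

## References

[1] X. Wang, C. Wang, X. Song, L. Kirby and J. Wu, "Regularized multi-output Gaussian convolution process with domain adaptation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, 2023; arXiv:2409.02778.

[2] R. Kontar, S. Zhou, C. Sankavaram, X. Du and Y. Zhang, "Nonparametric modeling and prognosis of condition monitoring signals using multivariate Gaussian convolution processes," *Technometrics*, vol. 60, 2018.

[3] R. Kontar, G. Raskutti and S. Zhou, "Minimizing negative transfer of knowledge in multivariate Gaussian processes: A scalable and regularized approach," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 43, 2021.

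[4] D. Wang, X. Wang, C. Wang, X. Yue and J. Wu, "R²-HGP: A double-regularized Gaussian process for heterogeneous transfer learning," arXiv:2512.10258, 2025.

[5] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

[6] Z. Chen, J. Fan and K. Wang, "When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling," arXiv:2607.06832, 2026.

[7] A. Qaqish, S. Banerjee and D. Li, "Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel," arXiv:2610.10080, 2026.

[8] H. Zou, "The adaptive lasso and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 101, 2006.

[9] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

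[10] A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins, "Likelihood-based inference with singular information matrix," *Bernoulli*, vol. 6, 2000.

[11] G. B. Folland, *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.
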